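\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Coding Efficiency and Payload for Flash Memories\\
with Gaussian Read Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noiseless flash memory cell can record an unbounded amount of
information between two erases, if its payload, the information held
at one time, is small enough. We study this problem when reads suffer
independent Gaussian noise. The encoder knows the cell levels, the
decoder has only one noisy read of the current levels, and independent
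uniform messages must be recovered with vanishing error probability.
Let $A$ be the voltage range divided by the standard deviation of the
noise. We prove that, for any number of levels, the largest total
information per cell lies between $A^2/4$ and $0.296A^2$ nats, and that
it equals $A^2/4+O(A^{3/2})$ as $A\to\infty$. For two-level cells we
also determine the whole tradeoff between coding efficiency and
payload, to first order as $A\to\infty$. At payload $e^{-\beta A^2}$
the best total is $(f(\beta)+o(1))A^2$. Here $f(\beta)$ equals $\beta$
up to $\beta=1/8$, then $\beta-\sqrt{\beta/2}+1/4$ up to $\beta=1/2$,
and $1/4$ afterwards. The upper bounds hold for arbitrary codes, with
any dependence among the cells.
\end{abstract}

\section{Introduction}

A flash memory cell represents data by a voltage level. Programming
moves this level in one direction only. The level is restored by
erasing a whole block of cells, and a block survives a limited number
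of erases. The value of a block is therefore governed by the amount of
information that can be recorded in it between two erases.

Rivest and Shamir \cite{rivest} discovered that such write-once
memories can be rewritten many times by coding. Without noise, the
limits are known. A binary cell that is written $T$ times can record
$\ln(T+1)$ nats in total \cite{heegard}, and a $K$-level cell can
record $\ln\binom{T+K-1}{K-1}$ nats \cite{fu}. Ma \cite{ma} proposed to
compare coding schemes by two quantities. If $l_t$ is the rate per cell
in round $t$, then the \emph{payload} and the \emph{coding efficiency}
are
\begin{align}
\label{eq:pc}
p=\frac1T\sum_{t=1}^T l_t,\qquad c=\frac{\alpha}{K}\sum_{t=1}^T l_t,
\end{align}
where the constant $\alpha$ reflects the price of the block. It is
shown in \cite{ma} that the two quantities compete, and that the
efficiency is unbounded as the payload tends to zero.

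Physical cells are read with noise, and much less is known in this
case. Heegard \cite{heegard} introduced a noisy model and gave
achievable rates, but its capacity region is not known in general; see
\cite{burshtein}. Codes that combine rewriting with error correction
are constructed, for example, in \cite{zemor} and \cite{engad}. A
single round is a Gel'fand--Pinsker channel \cite{gelfand} if the old
cell levels are independent, as is assumed in \cite{engad}. This does
not give an upper bound for many rounds, because the old levels are
chosen by the code and may be dependent in any way.

In this paper, we consider Gaussian read noise. We measure voltages in
standard deviations of the noise, and we write $A$ for the voltage
range. Revealing the old levels to the decoder gives the routine bound
$\sum_t l_t\le A^2/2$, as in the theory of capacity per unit cost
\cite{verdu}. We show that, for large $A$, the true limit is
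asymptotically half of this, whatever the number of levels. For every
$A$, we determine the limit to within a factor $1.19$. For two-level
cells and large $A$, we also find the best coding efficiency at each
payload exponent. The resulting curve has three regimes, and it is
not concave. We do not determine the exact limit at a finite $A$.

The main work is in the upper bounds. They compare two output
distributions through a coupling of the inputs, in the spirit of
Polyanskiy and Wu \cite{pw}. We use a perturbed form of a consequence
of Chen's Gaussian convexity theorem \cite{chen}. To make it apply, we
add imaginary accurate reads of the programmed cells and hide them
among reads of random cells. Observing a random set of coordinates is
a known device \cite{montanari}, and so is hiding a planted set inside
a random one \cite{mossel}. The lower bound is built from
pulse-position signalling \cite{verdu} and from random binning as in
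\cite{ma}.

Section \ref{sec:thm} gives the model and states the coding theorems.
Section \ref{sec:upper} proves upper bounds that do not depend on the
number of rounds, and Section \ref{sec:rounds} proves one that does.
Section \ref{sec:lower} describes the coding scheme. Section
\ref{sec:tradeoff} derives the tradeoff, and Section \ref{sec:concl}
concludes.

\section{Coding Theorems}
\label{sec:thm}

A block has $N$ cells. The levels of a cell are $0,d,2d,\ldots,A$,
where $d=A/(K-1)$. We also allow $K=\infty$, which means that every
level in $[0,A]$ is available. After an erase, the state of the block
is $X_0=(A,\ldots,A)$. The messages $M_1,\ldots,M_T$ are independent,
and $M_t$ is uniform on a finite set $\mathcal M_t$. In round $t$, the
encoder chooses a state $X_t$ as a function of $M_1,\ldots,M_t$,
subject to $X_t\le X_{t-1}$ in every coordinate. The decoder knows $t$
and estimates $M_t$ from
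\begin{align}
Y_t=X_t+Z_t,
\end{align}
where $Z_t$ is a standard Gaussian vector independent of everything
else. All information is measured in nats.

Rates $l_1,\ldots,l_T$ are achievable if there are codes with
$N\to\infty$ and $N^{-1}\ln|\mathcal M_t|\to l_t$ whose error
probabilities tend to zero in every round. Let $C_K(A,T)$ be the
supremum of $\sum_t l_t$ over achievable rates. It is nondecreasing in
$T$, and we put $C_K(A)=\sup_T C_K(A,T)$. The optimal coding efficiency
is $\alpha C_K(A)/K$.

\begin{theorem}
\label{thm:main}
For every $A>0$ and every $2\le K\le\infty$,
\begin{align}
\frac{A^2}{4}\le C_K(A)\le
\min\Big\{0.296A^2,\ \frac{A^2}{4}+13A^{3/2}\Big\}.
\end{align}
For two levels, we also have $C_2(A)\le A^2/4+6A$.
\end{theorem}

To state the dependence on $T$, we define the continuous function
\begin{align}
f(\beta)=
\begin{cases}
\beta, & 0<\beta\le 1/8,\\
\beta-\sqrt{\beta/2}+1/4, & 1/8\le\beta\le 1/2,\\
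1/4, & \beta\ge 1/2.
\end{cases}
\end{align}
For $\beta\le1/2$, it can be written as
\begin{align}
\label{eq:f}
f(\beta)=\tfrac12\Big(\beta+\min\big\{\beta,\tfrac12(1-\sqrt{2\beta})^2\big\}\Big).
\end{align}

\begin{theorem}
\label{thm:curve}
Fix a finite $K\ge2$ and $\beta>0$. If $K=2$, or if $\beta\le1/2$, then
\begin{align}
\lim_{d\to\infty}
\frac{C_K\big((K-1)d,\lfloor e^{\beta d^2}\rfloor\big)}{(K-1)d^2}=f(\beta).
\end{align}
\end{theorem}

Put $I_t=I(M_t;Y_t)$. All our upper bounds are bounds on
$N^{-1}\sum_tI_t$ that hold for every $N$. If round $t$ has at least
two messages and error probability $\epsilon$, then Fano's inequality
gives $I_t\ge(1-\epsilon-h(\epsilon)/\ln2)\ln|\mathcal M_t|$, where $h$
is the binary entropy. Hence such bounds are bounds on $C_K(A,T)$, and
those in Theorem \ref{thm:main} remain valid if $T$ grows with $N$.

We now fix some notation. The standard Gaussian law, in any dimension,
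is $\gamma$. Let $X$ be a random vector with finite support, and let
$Z\sim\gamma$ be independent of it. We write $q_X$ for the law of
$X+Z$, and we put
\begin{align}
\psi_X(y)=\ln\frac{dq_X}{d\gamma}(y)=\ln\E\, e^{\ip{y}{X}-\|X\|^2/2},
\qquad
\cD(X)=D(q_X\|\gamma)=\E\,\psi_X(X+Z).
\end{align}
The function $\psi_X$ is convex, and its gradient is the posterior
mean $\E[X\mid X+Z=y]$. We write $\cD(X|M)$ for the average of $\cD$
over the conditional laws of $X$ given $M$. The following facts are
standard \cite{cover}:
\begin{align}
&0\le\cD(X)\le\tfrac12\E\|X\|^2, \label{eq:range}\\
&\cD(X|M)=\cD(X)+I(M;X+Z), \label{eq:cond}\\
&\cD(X')-\E\,\psi_X(X'+Z)=D(q_{X'}\|q_X)\ge0. \label{eq:mis}
\end{align}
Moreover, for every law $q$ that does not depend on $m$,
\begin{align}
\label{eq:radius}
I_t\le\frac{1}{|\mathcal M_t|}\sum_m D\big(q_{X_t|M_t=m}\,\big\|\,q\big).
\end{align}

\section{Upper Bound}
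\label{sec:upper}

In this section, we use (\ref{eq:radius}) with $q=q_{X_{t-1}}$. The
plan is as follows. Suppose that $0\le X'\le X$ always implied
\begin{align}
\label{eq:ideal}
D(q_{X'}\|q_X)\le\cD(X)-\cD(X').
\end{align}
Conditioning on $M_t$ does not change the law of $X_{t-1}$. By
(\ref{eq:radius}) and (\ref{eq:cond}), we would obtain
$I_t\le\cD(X_{t-1})-\cD(X_t)-I_t$. The term $I_t$ appears twice, and
summation would give $\sum_tI_t\le NA^2/4$. We do not prove
(\ref{eq:ideal}). We prove two substitutes for it, the first of which
is useful at every noise level.

\begin{lemma}
\label{lem:all}
Let $(X,X')$ have finite support, with $0\le X'\le X$, and let
$P=\E\|X-X'\|^2$. For $0<u\le1$,
\begin{align}
(e^u-1)D(q_{X'}\|q_X)\le\cD(X)-\cD(X')+\frac P2\int_0^u s^2e^s\,ds .
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $\Delta=X-X'$, $X^\theta=X'+\theta\Delta$, $Y^\theta=X^\theta+Z$
and $g(\theta)=\cD(X^\theta)-\cD(X')$. Let a tilde denote a sample from
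the posterior given $Y^\theta$, conditionally independent of the true
values. We differentiate $\E\,\psi_{X^\theta}(X^\theta+Z)$. The
dependence through the subscript contributes nothing, because
$q_{X^\theta}$ has total mass one. Thus
\begin{align}
g'(\theta)=\E\ip{\Delta}{\tilde X^\theta}\ge0,
\end{align}
and in particular $g\ge0$.

The difference $\psi_X(Y^\theta-\theta\Delta)-\psi_{X^\theta}(Y^\theta)$
is the logarithm of the average, over the posterior sample, of the
exponential of
\begin{align}
(1-\theta)\ip{Y^\theta-\tilde X^\theta}{\tilde\Delta}
-\tfrac12(1-\theta)^2\|\tilde\Delta\|^2-\theta\ip{\Delta}{\tilde X}.
\end{align}
We apply Jensen's inequality and take expectations. The first term has
mean zero, because $(\tilde X,\tilde X',Y^\theta)$ has the law of
$(X,X',Y^\theta)$. The last term has mean at least $-g'(\theta)$,
because $\Delta\ge0$ and $\theta\tilde X\le\tilde X^\theta$. Since
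$Y^\theta-\theta\Delta=X'+Z$, it follows from (\ref{eq:mis}) that
\begin{align}
D(q_{X'}\|q_X)\le g'(\theta)-g(\theta)+\tfrac12(1-\theta)^2P .
\end{align}
We multiply by $e^{1-\theta}$ and integrate over $[1-u,1]$. The terms
with $g$ give $g(1)-e^ug(1-u)\le g(1)$.
\end{IEEEproof}

\begin{theorem}
\label{thm:all}
For all $A$ and $K$, we have $C_K(A)\le0.296A^2$.
\end{theorem}

\begin{IEEEproof}
We apply Lemma \ref{lem:all} to $(X_{t-1},X_t)$ given $M_t=m$, and
average over $m$. By (\ref{eq:radius}) and (\ref{eq:cond}),
\begin{align}
e^uI_t\le\cD(X_{t-1})-\cD(X_t)
+\tfrac12\big(e^u(u^2-2u+2)-2\big)\E\|X_{t-1}-X_t\|^2 .
\end{align}
We have $\cD(X_0)=NA^2/2$ and $\sum_t\|X_{t-1}-X_t\|^2\le NA^2$. Hence
$N^{-1}\sum_tI_t\le\frac12(u^2-2u+2-e^{-u})A^2$. For $u=3/4$, the
coefficient is $0.2950\ldots$
\end{IEEEproof}

The second substitute starts from the case $X'=0$ of (\ref{eq:ideal}).
This case says that $\E\,\psi_X(Z)+\E\,\psi_X(X+Z)\ge0$. It follows
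from Chen's theorem \cite{chen} that
$\lambda^{-1}\ln\E e^{\lambda\psi(Z)}$ is convex in $\lambda$ when
$\psi$ is convex. We need a version in which the prior and the noise
are both perturbed, and we prove it by a Brownian drift argument of the
kind used in \cite{chen,lehec}.

Three classical results are used. Let $U_s=s\delta+W_s$ for
$0\le s\le1$, where $W$ is a Brownian motion and $\delta$ is an
independent bounded random vector. Put $m_s=\E[\delta\mid U_r,\ r\le s]$.
The innovation theorem \cite{liptser} says that $U_1-\int_0^1m_s\,ds$
has law $\gamma$. Duncan's theorem \cite{duncan}, together with the
sufficiency of $U_1$, says that
$2I(\delta;U_1)=\int_0^1\E\|\delta-m_s\|^2ds$. Talagrand's inequality
\cite{talagrand} says that any law $\mu$ can be coupled with $\gamma$
so that the mean squared distance is at most $2D(\mu\|\gamma)$.

\begin{lemma}
\label{lem:chen}
Let $\rho$ be a law on a finite set $\Omega$, let
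$\delta:\Omega\to\RR^r$, and put
\begin{align}
\chi(y)=\ln\sum_{\omega}\rho(\omega)\,
e^{\ip{y}{\delta(\omega)}-\|\delta(\omega)\|^2/2}.
\end{align}
Let $(\omega,\xi)$ be a random element of $\Omega\times\RR^r$. Put
$\kappa=D(\PP_\omega\|\rho)$, $\kappa'=\E\, D(\PP_{\xi|\omega}\|\gamma)$
and $P=\E\|\delta(\omega)\|^2$, and suppose that these are finite. Then
\begin{align}
\E\,\chi(\xi)+\E\,\chi(\xi+\delta(\omega))\ge-2\kappa-2\sqrt{2\kappa'P}.
\end{align}
\end{lemma}

\begin{IEEEproof}
We form $U_s$ and $m_s$ from $\delta=\delta(\omega)$, and put
$J=I(\omega;U_1)=I(\delta;U_1)$. The inequality
$\ln\E_\rho e^\phi\ge\E_{\rho'}\phi-D(\rho'\|\rho)$ holds for every
function $\phi$ and every law $\rho'$. We take for $\rho'$ the
posterior of $\omega$ given $U_1$, whose average divergence from $\rho$
is $J+\kappa$. For every square integrable vector $V$ on the same
probability space, this gives
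\begin{align}
\label{eq:gibbs}
\E\,\chi(V)\ge\E\ip{V}{m_1}-P/2-J-\kappa .
\end{align}
Let $\tilde W=U_1-\int_0^1m_s\,ds$. Since $m_s$ is a martingale,
\begin{align}
\E\ip{U_1}{m_1}=\E\ip{U_1}{\delta}=P,\qquad
\E\ip{\tilde W}{m_1}=P-\int_0^1\E\|m_s\|^2ds=2J .
\end{align}
By Talagrand's inequality given $\omega$, we can enlarge the space so
that it carries a vector $V_1$ with the law of $\xi+\delta(\omega)$ and
with $\E\|V_1-U_1\|^2\le2\kappa'$. By convexity,
$D(\PP_\xi\|\gamma)\le\kappa'$. As $\tilde W\sim\gamma$, we can also
find $V_2$ with the law of $\xi$ and with
$\E\|V_2-\tilde W\|^2\le2\kappa'$. Since $\E\|m_1\|^2\le P$, the
Cauchy--Schwarz inequality and (\ref{eq:gibbs}) give
\begin{align}
\E\,\chi(V_1)\ge P/2-J-\kappa-\sqrt{2\kappa'P},\qquad
\E\,\chi(V_2)\ge J-P/2-\kappa-\sqrt{2\kappa'P}.
\end{align}
The lemma follows by addition.
\end{IEEEproof}

Lemma \ref{lem:chen} would suffice if all possible values of $X-X'$
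were orthogonal to all possible values of $X'$. We will create this
orthogonality by adding coordinates.

For later use, we work with a slightly more general memory. It has $n$
\emph{binary} cells, indexed by $[n]$, with levels $0$ and $b$, where
$b\ge2$. These cells can only decrease. It also has $n'$
\emph{auxiliary} cells with levels in $[0,a]$, which can move in both
directions. Let $S$ be a random subset of $[n]$ that contains each
index independently with probability $\varepsilon=b^{-4}$. We replace
$\cD$ by the potential
\begin{align}
\Phi(X)=\E_S\,\cD\big((X,bX_S)\big).
\end{align}
Here $X_S$ is the restriction of $X$ to $S$, and $\cD$ is computed with
$S$ fixed. The second block of coordinates represents accurate reads of
a few cells. These reads occur only in the proof.

\begin{lemma}
\label{lem:round}
Let $(X,X')$ be a pair of states of this memory with finite support,
such that $X'_i\le X_i$ for $i\in[n]$. Put $\Delta=X-X'$ and
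\begin{align}
F=\{i\in[n]:\Delta_i=b\},\qquad k=\E|F|,\qquad
v=a\,\E\sum_{i>n}|\Delta_i| .
\end{align}
Then
\begin{align}
D(q_{X'}\|q_X)\le\Phi(X)-\Phi(X')+11bk+3v .
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $\omega=(X,X')$, and let $\pi$ be its law. For $R\subseteq[n]$,
let $\Delta^{\rm out}$ be $\Delta$ with the coordinates in $R$ set to
zero. We define three vectors in $\RR^{n+n'}\times\RR^R$:
\begin{align}
s_R^0=(X',\,bX'_R),\qquad
s_R^1=(X'+\Delta^{\rm out},\,bX'_R),\qquad
s_R^2=(X,\,bX'_R-\Delta_R/b).
\end{align}
Let $\psi_R^j$ be the function $\psi$ of the random vector $s_R^j$,
computed with $\omega\sim\pi$ and with $R$ \emph{fixed}. Let
$Z\in\RR^{n+n'}$ and $Z'\in\RR^n$ be standard Gaussian vectors, with
$\omega,S,Z,Z'$ independent. Put $\zeta_R=(Z,Z'_R)$ and
$Y_R^j=s_R^j+\zeta_R$.

In the first step, we choose a random set $R$. We begin with $R=S$.
For $i\in[n]$, let $\sigma_i$ be $1/b$ times the derivative of
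$\psi_R^0$ at $Y_R^0$ in coordinate $i$ of the first block. This is the
posterior probability that $X'_i=b$, computed as if $R$ were fixed. As
long as some $i\in F\setminus R$ has $\sigma_i\le1/2$, we add the
smallest such $i$ to $R$ and recompute the $\sigma_i$. From now on,
$R$ is the final set. It satisfies
\begin{align}
\label{eq:stop}
S\subseteq R\subseteq S\cup F,\qquad
\sigma_i>1/2\ \text{ for all }i\in F\setminus R .
\end{align}
We drop the subscript $R$, and we put $e_j=\E\,\psi^j(Y^j)$.

Let $\PP$ be the law of $(\omega,R,\zeta)$. Let $\QQ$ be the law under
which $\omega\sim\pi$, the set $R$ is independent of $\omega$ and
distributed as $S$, and $\zeta$ is standard Gaussian given both.
Expectations are always taken under $\PP$. For every set $r$,
\begin{align}
\Pr(R=r\mid\omega,Z,Z')\le\Pr(r\setminus F\subseteq S\subseteq r\mid\omega)
\le\varepsilon^{-|F|}\Pr(S=r).
\end{align}
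Therefore,
\begin{align}
\label{eq:kappa}
D(\PP\|\QQ)\le\kappa,\qquad\text{where }\kappa=4k\ln b .
\end{align}
Given $S$ and $\omega$, there are at most $2^{|F|}$ possible sets $R$.
Hence we also have
\begin{align}
\label{eq:kappap}
\E\,D(\PP_{\zeta|\omega,R}\|\gamma)\le I(Z,Z';R\mid\omega)
\le H(R\mid S,\omega)\le k\ln2 .
\end{align}
The first block of $Y^0$ has law $q_{X'}$ under $\PP$, and the first
block of $Y^2$ has law $q_X$ under $\QQ$. Under $\QQ$, the density of
$Y^j$ given $R$, relative to $\gamma$, is $e^{\psi^j}$. By data
processing,
\begin{align}
\label{eq:step1}
D(q_{X'}\|q_X)&\le D(\PP_{R,Y^0}\|\QQ_{R,Y^2})\notag\\
&=D(\PP_{R,Y^0}\|\QQ_{R,Y^0})+\E[\psi^0(Y^0)-\psi^2(Y^0)]
\le\kappa+e_0-\E\,\psi^2(Y^0).
\end{align}

In the second step, we treat the cells outside $R$. Put
$k'=\E|F\setminus R|$, and note that $Y^1-Y^0=(\Delta^{\rm out},0)$. In
the first block, the partial derivatives of $\psi^0$ and $\psi^2$ lie
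in $[0,b]$ at binary cells and in $[0,a]$ at auxiliary cells. By
convexity and (\ref{eq:stop}),
\begin{align}
\E\,\psi^2(Y^0)\ge\E\,\psi^2(Y^1)-b^2k'-v,\qquad
\E\,\psi^0(Y^1)\ge e_0+\tfrac12b^2k'-v .
\end{align}
Furthermore,
\begin{align}
\E\,\psi^0(Y^1)-e_1
=D(\PP_{R,Y^1}\|\QQ_{R,Y^1})-D(\PP_{R,Y^1}\|\QQ_{R,Y^0})\le\kappa .
\end{align}
Thus $b^2k'\le2(e_1-e_0+\kappa+v)$, and
\begin{align}
\label{eq:step2}
\E\,\psi^2(Y^0)\ge\E\,\psi^2(Y^1)-2(e_1-e_0)-2\kappa-3v .
\end{align}

In the third step, we treat the cells in $R$. Consider the subspace
\begin{align}
\cV=\{(x,-x/b):x\in\RR^R\},
\end{align}
where $x$ is extended by zeros in the first block. For \emph{every}
value of $\omega$, the vector $\delta(\omega)=s^2-s^1$ lies in $\cV$,
and $s^1$ is orthogonal to $\cV$. Also,
$\|\delta(\omega)\|^2\le(b^2+1)|F|$. The vectors $Y^1$ and $Y^2$ have
the same projection $Y^\perp$ on $\cV^\perp$. Their projections on
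$\cV$ are $\xi$ and $\xi+\delta(\omega)$, where $\xi$ is the projection
of $\zeta$.

We condition on $(R,Y^\perp)$. Let $\rho$ be the conditional law of
$\omega$ under $\QQ$, and define $\chi$ on $\cV$ as in Lemma
\ref{lem:chen}. By orthogonality,
\begin{align}
\psi^2(Y^1)=\psi^1(Y^1)+\chi(\xi),\qquad
\psi^2(Y^2)=\psi^1(Y^1)+\chi(\xi+\delta(\omega)).
\end{align}
We apply Lemma \ref{lem:chen} to the conditional law of $(\omega,\xi)$
under $\PP$. By the chain rule, (\ref{eq:kappa}) and (\ref{eq:kappap}),
the two divergences in that lemma have averages at most $\kappa$ and
$k\ln2$. Averaging, with the Cauchy--Schwarz inequality, gives
\begin{align}
\label{eq:step3}
\E\,\psi^2(Y^1)\ge2e_1-e_2-2\kappa-2k\sqrt{2(b^2+1)\ln2}.
\end{align}
When we combine (\ref{eq:step1}), (\ref{eq:step2}) and
(\ref{eq:step3}), the term $e_1$ cancels:
\begin{align}
\label{eq:three}
D(q_{X'}\|q_X)\le e_2-e_0+5\kappa+2k\sqrt{2(b^2+1)\ln2}+3v .
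\end{align}

In the last step, we return from $R$ to $S$. Consider the moment at
which an index $i$ is added to the current set $R'$. The choice of $i$
depends only on $(\omega,S,Z,Z'_{R'})$, so $Z'_i$ is still standard
Gaussian given the past. We have $X'_i=0$ and $\Delta_i=b$. The new
coordinate multiplies $e^{\psi^0(Y^0)}$ by a factor of at least
$1-\sigma_i\ge1/2$. It multiplies $e^{\psi^2(Y^2)}$ by $\ell(Z'_i-1)$,
where $\ell$ is a probability density relative to $\gamma$ that is
determined by the past. The conditional mean of $\ln\ell(Z'_i-1)$ is at
most $D(\cN(-1,1)\|\gamma)=1/2$. At most $|F|$ indices are added, so
\begin{align}
\label{eq:step4}
e_2-e_0\le\E_S\,\cD(s_S^2)-\Phi(X')+(\ln2+\tfrac12)k .
\end{align}
For fixed $S$, we have $(X,bX_S)-s_S^2=(0,(b+1/b)\Delta_S)$. All
entries of $s_S^2$ are at least $-1$, so the same is true of
$\nabla\psi_S^2$. By (\ref{eq:mis}) and convexity,
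\begin{align}
\cD\big((X,bX_S)\big)\ge\E\,\psi_S^2\big((X,bX_S)+\zeta_S\big)
\ge\cD(s_S^2)-(b^2+1)\,\E|F\cap S| .
\end{align}
Hence $\E_S\,\cD(s_S^2)\le\Phi(X)+(b^2+1)b^{-4}k$. We insert this and
(\ref{eq:step4}) into (\ref{eq:three}). For $b\ge2$, the total
coefficient of $k$ is
\begin{align}
20\ln b+2\sqrt{2(b^2+1)\ln2}+\Big(\ln2+\frac12+\frac{b^2+1}{b^4}\Big)
\le7.4b+2.7b+0.8b<11b .
\end{align}
This proves the lemma.
\end{IEEEproof}

\begin{theorem}
\label{thm:high}
For every $A>0$, we have $C_2(A)\le A^2/4+6A$, and
$C_K(A)\le A^2/4+13A^{3/2}$ for all $K$.
\end{theorem}

\begin{IEEEproof}
Consider any code for the memory with binary and auxiliary cells. By
(\ref{eq:cond}), conditioning on $M_t$ increases the average of
$\Phi(X_t)$ by at least $I_t$. We apply Lemma \ref{lem:round} given
$M_t=m$ and use (\ref{eq:radius}). This gives
\begin{align}
2I_t\le\Phi(X_{t-1})-\Phi(X_t)+11bk_t+3v_t,
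\end{align}
where $k_t$ and $v_t$ are the values of $k$ and $v$ for
$(X_{t-1},X_t)$. We have $\sum_tk_t\le n$. By (\ref{eq:range}), we also
have $\Phi\ge0$ and $\Phi(X_0)\le n(b^2+1)/2+n'a^2/2$. Therefore,
\begin{align}
\label{eq:sum}
\sum_tI_t\le n\Big(\frac{b^2}4+6b\Big)+\frac{n'a^2}4+\frac32\sum_tv_t .
\end{align}
For $A<4$, both claims follow from Theorem \ref{thm:all}, so let
$A\ge4$. The first claim is (\ref{eq:sum}) with $b=A$ and $n'=0$.

For the second claim, put
\begin{align}
L=\lfloor A\rfloor,\qquad \eta=L^{-1/2},\qquad
b=\frac{A}{\sqrt{L(1-\eta)}},\qquad a=\frac{A}{L\sqrt\eta}.
\end{align}
Then $b\ge2$. We write a level $x\in[0,A]$ as $x=jA/L+r$, with $j$ an
integer and $0\le r<A/L$. We represent it by $L$ binary cells, of which
the first $j$ are at level $b$, and by one auxiliary cell at level
$r/\sqrt\eta$. Take $\sqrt{(1-\eta)/L}$ times the sum of the binary
reads, and add $\sqrt\eta$ times the auxiliary read. The result has law
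$\cN(x,1)$. Thus the representation does not decrease any $I_t$.

As $x$ decreases, the binary cells decrease, and the total variation of
$r$ is at most $2A$. Hence $\sum_tv_t\le2NAa/\sqrt\eta$. By
(\ref{eq:sum}),
\begin{align}
\frac1N\sum_tI_t\le\frac{A^2}{4(1-\eta)}+6A\sqrt{\frac{L}{1-\eta}}
+\frac{A^2}{4L^{3/2}}+\frac{3A^2}{\sqrt L}.
\end{align}
Since $\eta\le1/2$ and $4A/5\le L\le A$, the right side is at most
$A^2/4+(0.6+8.5+0.1+3.4)A^{3/2}$.
\end{IEEEproof}

\section{Upper Bound for a Given Number of Rounds}
\label{sec:rounds}

In this section, the entropy $H(X_t)$ serves as the potential. A write
whose location is hard to infer from the new state lowers this entropy,
and so makes room for later messages. We show that such a write is also
easy to imitate by noise, so that it conveys less itself.

\begin{theorem}
\label{thm:rounds}
Let $K$ be finite, and put
\begin{align}
B=\ln\big(K(T+1)\big),\qquad
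G=\min\big\{B,\tfrac12(d-\sqrt{2B})^2\big\}.
\end{align}
Then
\begin{align}
C_K(A,T)\le(K-1)\Big(\frac{B+G}2+d+3\Big).
\end{align}
\end{theorem}

\begin{IEEEproof}
We begin with two elementary inequalities. First, if $\xi\sim\cN(0,1)$
and $\Pr(\xi>\tau)=e^{-V}$, then
\begin{align}
\label{eq:tail}
\mu:=\E[\xi\mid\xi>\tau]\ge\sqrt{2V}-2 .
\end{align}
For $\tau<0$, the right side is negative. For $\tau\ge0$, we have
$\mu\ge\tau$ and
$V=\tau^2/2+\ln(\sqrt{2\pi}\,\mu)\le\mu^2/2+\mu$, which implies
(\ref{eq:tail}). Second, for all $V\ge0$,
\begin{align}
\label{eq:convex}
V+\min\big\{B,\tfrac12(d-\sqrt{2V})^2\big\}\le B+G+2(V-B)_+ .
\end{align}
This is clear if $G=B$ or $V\le G$. Otherwise, consider the convex
function $g(V)=V+\frac12(d-\sqrt{2V})^2$. It satisfies $g(B)=B+G$.
It also satisfies $g(G)\le B+G$, because
$\big|d-|d-\sqrt{2B}|\big|\le\sqrt{2B}$. This proves (\ref{eq:convex})
on $[G,B]$, and $g'\le2$ proves it for $V>B$.

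Let $\Gamma$ be the channel
\begin{align}
\Gamma(\cdot|x)=\frac{T}{T+1}\,\cN(x,1)
+\frac{1}{K(T+1)}\sum_{j=0}^{K-1}\cN(jd,1).
\end{align}
For all levels $x$ and $z$, it satisfies
\begin{align}
\label{eq:dom}
\Gamma(\cdot|x)\ge e^{-1/T}\cN(x,1),\qquad
\Gamma(\cdot|x)\ge e^{-B}\cN(z,1).
\end{align}
We use (\ref{eq:radius}), taking for $q$ the output law of $\Gamma^N$
with input $X_{t-1}$.

Fix $M_t=m$ and $X_t=x'$. We generate, one cell at a time, a vector $X$
with the conditional law of $X_{t-1}$ and a standard Gaussian vector
$\xi$. At cell $i$, let $h_j$ be the conditional probability that
$X_i=x'_i+jd$, given the earlier coordinates of $X$, and put
$V_j=\ln(1/h_j)$. We draw $\xi_i\sim\cN(0,1)$ independently of the
past. We call the cell \emph{aligned} if $h_1>0$ and
$\frac12(d-\sqrt{2V_1})^2<B$.
\begin{itemize}
\item If the cell is not aligned, we draw $j$ from $(h_j)$,
independently of $\xi_i$.
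\item If it is aligned, we take $j=1$ exactly when $\xi_i$ lies in the
upper tail of probability $h_1$. Otherwise we draw $j\ne1$ with
probabilities proportional to $h_j$.
\end{itemize}
We then set $X_i=x'_i+jd$ and $Y_i=x'_i+\xi_i$.

After averaging over $x'$, the vector $Y$ has law $q_{X_t|M_t=m}$. The
vector $X$ has the law of $X_{t-1}$, because $X_{t-1}$ is independent
of $M_t$. Given $X$ and $x'$, the coordinates of $Y$ are independent.
By the joint convexity of divergence,
\begin{align}
D\big(q_{X_t|M_t=m}\,\big\|\,q\big)\le
\sum_{i=1}^N\E\,D\big(\PP_{Y_i|X,x'}\,\big\|\,\Gamma(\cdot|X_i)\big).
\end{align}
We bound the $i$-th divergence by means of (\ref{eq:dom}). Let
$\lambda=-\ln(1-h_1)$ for an aligned cell, and $\lambda=0$ otherwise.
\begin{itemize}
\item If $j=0$, the divergence is at most $1/T+\lambda$.
\item If $j\ge2$, or if $j=1$ and the cell is not aligned, it is at
most $B+\lambda$.
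\item If $j=1$ and the cell is aligned, then by (\ref{eq:tail}) it is
at most
\begin{align}
1/T+V_1-d\mu+d^2/2\le1/T+\tfrac12(d-\sqrt{2V_1})^2+2d .
\end{align}
\end{itemize}
On average, the terms $\lambda$ contribute at most
$-(1-h_1)\ln(1-h_1)\le h_1$. The entropy of $(h_j)$ is at most
$\sum_{j\ge1}h_j(V_j+1)$. We use (\ref{eq:convex}) for $j=1$, and
$B+V_j\le2B+(V_j-B)_+$ for $j\ge2$. The average divergence and the
entropy at cell $i$ then have a sum of at most
\begin{align}
\frac1T+(B+G+2d+2)\sum_{j\ge1}jh_j+2\sum_{j\ge1}h_j(V_j-B)_+ .
\end{align}
Since $h_j(V_j-B)_+\le e^{-B-1}$, the last term is at most $1/T$. We
sum over $i$ and average, and obtain
\begin{align}
\label{eq:IH}
I_t+H(X_{t-1}|X_t,M_t)\le
(B+G+2d+2)\frac{\E\|X_{t-1}-X_t\|_1}{d}+\frac{2N}T .
\end{align}
On the other hand,
$H(X_{t-1})=H(X_{t-1}|M_t)\le H(X_t|M_t)+H(X_{t-1}|X_t,M_t)$. Thus
\begin{align}
\label{eq:HH}
I_t\le I(M_t;X_t)\le H(X_t)-H(X_{t-1})+H(X_{t-1}|X_t,M_t).
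\end{align}
Adding (\ref{eq:IH}) and (\ref{eq:HH}), and summing over $t$, gives
\begin{align}
\frac2N\sum_tI_t\le\ln K+(K-1)(B+G+2d+2)+2 .
\end{align}
The theorem follows, because $\ln K+2\le3(K-1)$.
\end{IEEEproof}

\section{Achievable Lower Bound using Random Binning}
\label{sec:lower}

We first consider two-level cells with levels $0$ and $b$, grouped into
pairs. A pair passes through the states
\begin{align}
(b,b)\ \to\ (0,b)\ \to\ (0,0),
\end{align}
which we call \emph{fresh}, \emph{marked} and \emph{spent}. The message
is carried by the set of marked pairs. In each round, one fresh pair
becomes marked and one marked pair becomes spent, and both choices
carry information.

\begin{lemma}
\label{lem:pairs}
Let $L\ge3$, let $u$ be a positive multiple of $L$, and let
$1\le w\le u$, all being integers. Put $n=Lu$. If
\begin{align}
\label{eq:margin}
\sqrt{2\ln(Ln)}+\sqrt{2\ln(Lw)}\le b,
\end{align}
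then
\begin{align}
C_2(b,n)\ge\frac12\Big(1-\frac2L\Big)
\Big[\Big(1-\frac2L\Big)\ln\frac{uw}{L}-\ln2\Big].
\end{align}
\end{lemma}

\begin{IEEEproof}
An inner block has $n$ pairs and is used for $T=n-2u$ rounds. In each
round it records a symbol from an alphabet of size $uw/L$. Initially we
regard $w$ fixed pairs as marked; any programming that this requires is
done as part of the first write. Independently for each round, every
set of $w$ pairs is assigned an independent uniform symbol.

At least $u$ pairs are fresh before each round, so at least $uw$
distinct marked sets can be reached. The encoder takes the first of
these that has the required symbol. If there is none, it takes the
first reachable set. This failure has probability at most
\begin{align}
\big(1-L/(uw)\big)^{uw}\le e^{-L}\le 1/(2L).
\end{align}
Put $\tau=\sqrt{2\ln(Lw)}$. The decoder declares a pair marked if its
first read is at most $\tau$ and its second read is at least $b-\tau$.
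It outputs the symbol of the declared set, or a fixed symbol if that
set has the wrong size. By (\ref{eq:margin}), the declared set is wrong
with probability at most
\begin{align}
w\,e^{-\tau^2/2}+\frac n2\,e^{-(b-\tau)^2/2}\le\frac{3}{2L}.
\end{align}
We fix the assignments so that, for independent uniform symbols, the
error probability averaged over the rounds is at most $2/L$. Let $J_t$
be the mutual information between the symbol of round $t$ and its
estimate. By Fano's inequality,
$\sum_tJ_t\ge T[(1-2/L)\ln(uw/L)-\ln2]$.

Now we use many inner blocks in parallel. For each round, we take an
independent random outer code whose symbols are independent and
uniform. Over this ensemble, the earlier inputs of the inner blocks are
independent and uniform, and independent of the current codebook. Round
$t$ therefore sees a discrete memoryless channel. By Shannon's random
coding theorem \cite{cover}, its error probability tends to zero at any
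rate below $J_t$ per inner block. As $T$ is fixed, some choice of the
outer codes is good in all rounds together. Each inner block has $2n$
cells, and the lemma follows.
\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
For every finite $K\ge2$ and every $\beta>0$,
\begin{align}
\label{eq:liminf}
\liminf_{d\to\infty}
\frac{C_K\big((K-1)d,\lfloor e^{\beta d^2}\rfloor\big)}{(K-1)d^2}\ge f(\beta).
\end{align}
Moreover, $C_K(A)\ge A^2/4$ for every $A>0$ and every $2\le K\le\infty$.
\end{theorem}

\begin{IEEEproof}
Choose $0<\beta_1<\min\{\beta,1/2\}$ and
$0<\beta_2<\min\{\beta_1,\frac12(1-\sqrt{2\beta_1})^2\}$. In Lemma
\ref{lem:pairs}, take $b=d$, $L=\lceil d\rceil$,
$u=L\lceil e^{\beta_1d^2}\rceil$ and $w=\lceil e^{\beta_2d^2}\rceil$.
Since $\sqrt{2\beta_1}+\sqrt{2\beta_2}<1$, condition (\ref{eq:margin})
holds for large $d$. The code records
$\frac12(\beta_1+\beta_2-o(1))d^2$ nats per cell in
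$e^{(\beta_1+o(1))d^2}$ rounds.

We run this code $K-1$ times, once on each two adjacent levels, from
the top down. For large $d$, the total number of rounds is less than
$e^{\beta d^2}$. Letting $\beta_1$ and $\beta_2$ approach their upper
limits, and using (\ref{eq:f}), gives (\ref{eq:liminf}).

For the last claim, we keep $r$ cells at a common level, either $0$ or
$A$. The sum of their reads, divided by $\sqrt r$, is the read of a
two-level cell with range $A\sqrt r$. Hence
$C_K(A)\ge C_2(A\sqrt r)/r$. We let $r\to\infty$ and use
(\ref{eq:liminf}) with two levels and $\beta=1/2$.
\end{IEEEproof}

Theorems \ref{thm:all}, \ref{thm:high} and \ref{thm:lower} together
prove Theorem \ref{thm:main}.

\section{The Tradeoff between Coding Efficiency and Payload}
\label{sec:tradeoff}

We can now match the bounds for a given number of rounds.

\begin{IEEEproof}[Proof of Theorem \ref{thm:curve}]
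The lower bound is (\ref{eq:liminf}). For $\beta\le1/2$, we apply
Theorem \ref{thm:rounds} with $B=\beta d^2+O(1)$, and the upper bound
follows from (\ref{eq:f}). For $K=2$ and $\beta>1/2$, the upper bound
follows from Theorem \ref{thm:high}.
\end{IEEEproof}

\begin{corollary}
Let $K=2$, and fix $\beta>0$. As $A\to\infty$, the supremum of the
coding efficiency (\ref{eq:pc}), over all achievable rates with payload
at least $e^{-\beta A^2}$, is
\begin{align}
\frac{\alpha}{2}\big(f(\beta)+o(1)\big)A^2 .
\end{align}
\end{corollary}

\begin{IEEEproof}
By Theorem \ref{thm:all}, such a payload requires
$T\le0.296A^2e^{\beta A^2}$. The upper bound then follows from Theorem
\ref{thm:curve} and the continuity of $f$. Conversely, for
$T=\lfloor e^{\beta A^2}\rfloor$ and large $A$, nearly optimal rates
have $\sum_tl_t\ge1$. Their payload is at least $1/T\ge e^{-\beta A^2}$.
\end{IEEEproof}

The three regimes can be read as follows. A hard decision on one cell
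is wrong with probability $e^{-(1+o(1))A^2/8}$. As long as the payload
is above this raw error rate, noise costs nothing to first order, and
the total information follows the noiseless value $\ln(T+1)$. At
$\beta=1/8$, the slope of $f$ drops from one to zero, so a slightly
smaller payload gains almost nothing. The curve then rises convexly,
and the efficiency has doubled when $\beta=1/2$. Beyond that point,
there is no further gain to first order.

Theorem \ref{thm:main} also bears on the number of levels. At a given
voltage range, additional levels can raise $C_K(A)$ by at most $19$
percent, and this fraction tends to zero as $A\to\infty$. They can,
however, help at larger payloads. For $\beta\le1/8$, Theorem
\ref{thm:curve} shows that $K$ levels record $(K-1+o(1))\ln T$ nats,
while two levels record at most $\ln(T+1)$.

\section{Conclusion}
\label{sec:concl}

We have studied the coding efficiency of flash memories whose reads
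have Gaussian noise. For large $A$, a cell with any number of levels
can record $(1+o(1))A^2/4$ nats between two erases, and no more. For
two-level cells, we have found the first-order tradeoff between
efficiency and payload.

Two questions remain open. Our error terms are large at moderate $A$,
and we do not know whether $C_K(A)=A^2/4$ holds exactly; a proof of
(\ref{eq:ideal}) would show that it does. Also, for $K\ge3$ we have
determined the tradeoff curve only for $\beta\le1/2$.

\end{document}
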